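# Learning Gaussian Graphical Models from $O((d+\kappa^{-2})\log p)$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do large degrees and weak edges multiply each other's cost in the reconstruction of a Gaussian Graphical Model? For $p$ variables, maximum degree $d$ and minimum normalized edge strength $\kappa$, the best guarantee free of further assumptions has been $O(d\log p/\kappa^2)$ samples, due to Misra, Vuffray and Lokhov. We give an algorithm, TWICE, that recovers the graph under the same hypotheses from
$$O\!\left(\frac{d\log p}{\log(1+d\kappa^2)}\right)\le O\big((d+\kappa^{-2})\log p\big)$$
samples. A refined form of this bound is minimax optimal up to a constant when $d=O(\kappa^{-2})$ and when $d\ge\kappa^{-2-\epsilon}$. In between, it is within a factor $O(\log(1/\kappa))$ of optimal. For recovering a single neighborhood with $p\ge d^{1+\epsilon}$, it is optimal for all $d$ and all $\kappa\le1/2$. The proof rests on a packing inequality: however ill-conditioned the model is, few wrong neighborhoods can be statistically close to the true one.

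## 1 Introduction

A Gaussian Graphical Model (GGM) records the conditional dependencies of a normal vector in an undirected graph. Let $X\sim\mathcal N(0,\Sigma)$ be indexed by $\mathcal V=\{1,\dots,p\}$, with precision matrix $\Theta=\Sigma^{-1}$. The graph $\mathcal G$ joins $i\ne j$ when $\Theta_{ij}\neq0$, and the normalized strength of this edge is
$$\kappa_{ij}=\frac{|\Theta_{ij}|}{\sqrt{\Theta_{ii}\Theta_{jj}}}.$$
We want to recover $\mathcal G$ exactly from $n$ independent samples, knowing only that all degrees are at most $d$ and all edges have strength at least $\kappa$. Throughout, $1\le d<p$ and $0<\kappa<1$. An unknown mean would cost one more sample.

For $\kappa\le1/2$, Wang, Wainwright and Ramchandran [2] proved an information-theoretic (IT) lower bound of order
$$\frac{\log p}{\kappa^2}+\frac{d\log(p/d)}{\log(2+d\kappa)}.\tag{1}$$

Most upper bounds involve quantities absent from (1). The $\ell_1$-based methods [4, 5, 6] need incoherence or norm conditions. Thresholding the entrywise estimates of [7] takes $O(d\log p/\kappa+\log p/\kappa^2)$ samples if the spectrum of $\Theta$ is bounded above and below. Best subset selection [8, 9] and its refinement KL-BSS [10] have additive sample complexities, but these depend on eigenvalue-type parameters of the design.

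Misra, Vuffray and Lokhov [1] removed all such conditions. Their algorithm DICE uses $O(d\log p/\kappa^2)$ samples and time $O(p^{2d+1})$. This matches (1) for bounded $d$, but in general exceeds it by a factor as large as $d$. Kelner, Koehler, Meka and Moitra [3] pointed out this gap and left open which bound is loose. They reduced the running time to $O(p^{d+1})$, and obtained $O(\log p/\kappa^2)$ samples for attractive models, where necessarily $d\le\kappa^{-2}$. To our knowledge, $O(d\log p/\kappa^2)$ has remained the best sample bound for general models.

An example shows the difficulty. Suppose vertex $i$ is isolated, and a set $T$ of $d$ other vertices forms a component with
$$\Theta_{TT}=\tfrac12\big(I+\mathbf 1\mathbf 1^\top\big).\tag{2}$$
Then $\kappa\sum_{j\in T}X_j$ has variance below $2\kappa^2$. Wrongly attaching $i$ to all of $T$ is therefore about as hard to detect as adding one weak edge. A union bound that allows for this at each of the roughly $p^d$ candidate neighborhoods leads to $d\log p/\kappa^2$.

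Can many candidates behave like (2) in the same model? We show that they cannot. At most $(2p)^{4r^2}$ sets of false neighbors can be attached to a vertex while moving its regression function by at most $r\kappa$ noise standard deviations (Lemma 2). We therefore group the competitors by their distance from the truth, whereas [3, 8] group them by their number of wrong vertices. The lemma is proved by the Gaussian shift argument behind the dual Sudakov inequality [11, Section 3.3].

To use this count we introduce the *Tournament With Interval-Constrained Estimates* (TWICE). Under the hypotheses of [1], its sample bound improves on that of DICE by a factor of order $\kappa^{-2}\log(1+d\kappa^2)$. This factor is of order $d$ when $d\le\kappa^{-2}$, and it is always at least $\log(1+d)$.

Section 2 presents TWICE and the main theorem, and Section 3 compares it with lower bounds. The proofs are in Section 4, with technical lemmas in Appendix A. Section 5 states what remains open.

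## 2 TWICE: Reconstructing Gaussian Graphical Models by a tournament of neighborhoods

The algorithm (i) fixes a scale for each regression coefficient, (ii) uses these scales to compare two candidate neighborhoods, and (iii) passes once through all candidates, keeping the winner.

Let $\hat\Sigma=\frac1n\sum_{k=1}^n x^k(x^k)^\top$, and let $B_i$ be the true neighborhood of $i$. We write $\mathbb R^A$ for the vectors supported on $A\subseteq\mathcal V$, and $\|u\|_M=(u^\top Mu)^{1/2}$. For a target error probability $\delta\in(0,1/2]$, put
$$h=d\log\frac{ep}{d},\qquad \ell=\frac1{\kappa^2}\log\frac{2p}{\delta},\qquad \Lambda=e^{6+8h/n}.\tag{3}$$

The regression loss at vertex $i$ is $L_i(b)=\|e_i+b\|_{\hat\Sigma}^2$. For $A\subseteq\mathcal V\setminus\{i\}$ with $|A|\le2d$, its minimizer over $\mathbb R^A$ is $\hat\beta^A=-\hat\Sigma_{AA}^{-1}\hat\Sigma_{Ai}$. The inverse exists almost surely, since we always take $n\ge4d$. The dependence of $\hat\beta^A$ on $i$ is left implicit.

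### 2.1 Phase 1: Setting the scales

We estimate conditional variances as in the first phase of DICE, and turn them into thresholds:
$$\frac1{\hat\Theta_{ii}}=\min_{A\subseteq\mathcal V\setminus\{i\},\ |A|\le d}L_i(\hat\beta^A),\qquad t_{ij}=\frac\kappa3\sqrt{\frac{\hat\Theta_{jj}}{2\Lambda\hat\Theta_{ii}}}.\tag{4}$$
Our sample size may be much smaller than $h$, in which case these regressions overfit. The factor $\Lambda$ compensates for this.

### 2.2 Phase 2: Comparing two candidates

A *candidate* for vertex $i$ is a set $S\subseteq\mathcal V\setminus\{i\}$ with $|S|\le d$. For $j\in S$, let $s^S_j\in\{-1,1\}$ be the sign of $\hat\beta^S_j$, with zero counted as positive. For $A\supseteq S$ define the box
$$K(S,A)=\big\{b\in\mathbb R^A:\ s^S_jb_j\ge2t_{ij}\ \text{ for } j\in S,\quad |b_j|\le t_{ij}\ \text{ for } j\in A\setminus S\big\}.$$
Given candidates $S$ and $S'$, let $A=S\cup S'$. We say that $S$ *defeats* $S'$ if
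$$\min_{b\in K(S,A)}L_i(b)<\min_{b\in K(S',A)}L_i(b).\tag{5}$$

The two kinds of constraint have different roles. A candidate must give a large coefficient to every vertex it claims, so a false claim moves its box away from the true coefficients. It may also give small coefficients to its rival's vertices. This lets the true neighborhood absorb the noise that its rival could otherwise fit with up to $d$ additional parameters.

### 2.3 Phase 3: Selecting the winner

Relation (5) need not be transitive. We will show, however, that $B_i$ defeats every other candidate, so a single pass finds it. Regression on the union of two candidates is taken from DICE. A single-pass tournament with lower bounds on the coefficients appears in KL-BSS [10], where each candidate is fitted on its own support only.

### 2.4 Formal description of the algorithm and main result

> **Algorithm 1: TWICE$(p,d,\kappa)$**
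>
> 1. Compute all $\hat\Theta_{ii}$ and $t_{ij}$ by (4).
> 2. For each $i\in\mathcal V$, start with $\hat B_i=\emptyset$ and go through the candidates $S$ in any order. Whenever $S$ defeats $\hat B_i$, set $\hat B_i\leftarrow S$.
> 3. Return the sets $\hat B_i$ and the graph $\hat{\mathcal G}$ joining $i$ and $j$ when $j\in\hat B_i$ and $i\in\hat B_j$.

Each vertex has at most $p^d$ candidates. The algorithm thus solves $O(p^{d+1})$ convex quadratic programs, each in at most $2d$ variables.

**Theorem 1 (Sample complexity of TWICE).** *There is a universal constant $C$ with the following property. Suppose that $\mathcal G$ has maximum degree at most $d$ and*
$$n\ge\max\left\{4d,\ \frac{C\,h}{\log(1+h/\ell)}\right\}.\tag{6}$$
*Then, with probability at least $1-\delta$, we have $\hat B_i=B_i$ simultaneously for every vertex $i$ whose edges all have strength at least $\kappa$. In particular, if all edges have strength at least $\kappa$, then $\mathbb P(\hat{\mathcal G}=\mathcal G)\ge1-\delta$.*

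The proof gives $C=1440e^{18}$, which we have not tried to optimize. To simplify (6), recall that $x/\log(1+x)$ is increasing and that
$$\sqrt{1+x}\le\frac{x}{\log(1+x)}\le1+\frac x2\qquad(x>0).\tag{7}$$
Since $d\le h\le d\kappa^2\ell$ and $1+d\kappa^2\le p$, either of the following conditions implies (6):
$$n\ge C\,\frac{d\log(2p/\delta)}{\log(1+d\kappa^2)},\qquad\qquad n\ge C\left(d\log\frac{ep}d+\frac1{\kappa^2}\log\frac{2p}\delta\right).\tag{8}$$

## 3 Optimality: Comparing TWICE with the information-theoretic limit

Let $n^*$ be the least sample size at which some estimator recovers $\mathcal G$ with probability at least $3/4$ in every model with degrees at most $d$ and strengths at least $\kappa$. Define $n_1^*$ in the same way for the recovery of $B_1$, when all degrees are at most $d$ but only the edges at vertex $1$ must have strength at least $\kappa$. Put
$$N=d+\frac{\log p}{\kappa^2}+\frac{d\log(ep/d)}{\log(2+d\kappa)}.$$

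**Theorem 2 (Minimax sample complexity).** *Let $\kappa\le1/2$, $p\ge2d+3$ and $\epsilon\in(0,1]$.*

*(a) If $d\le1/(\epsilon\kappa^2)$ or $d\ge\kappa^{-2-\epsilon}$, then $n^*\asymp N$.*

*(b) In all cases, $N\lesssim n^*\lesssim N\log(1/\kappa)$.*

*(c) If $p\ge d^{1+\epsilon}$, then $n_1^*\asymp d\log p/\log(1+d\kappa^2)$.*

*The implied constants depend only on $\epsilon$ in (a) and (c), and are universal in (b). TWICE attains all the upper bounds.*

When $p\ge d^{1+\epsilon}$, the quantity $N$ has the order of (1), so the bound of [2] is tight in both regimes of (a). It is not tight for all $p$. For $\kappa=1/2$ and $p=3d$, it has order $d/\log d$, whereas $n^*\asymp d$.

## 4 Proof of main results

We prove Theorem 1 from two propositions, then prove the propositions, and finally turn to Theorem 2.

### 4.1 Proof of Theorem 1

Replacing each $X_j$ by $c_jX_j$, with $c_j>0$, multiplies both $\hat\beta_j^A$ and $t_{ij}$ by $c_i/c_j$. It multiplies both sides of (5) by $c_i^2$, so the output is unchanged. In Sections 4.1–4.3 we may therefore assume that $\Theta_{jj}=1$ for all $j$. By Cauchy–Schwarz, every $u\in\mathbb R^p$ then satisfies
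$$|u_j|=|\langle\Theta^{1/2}e_j,\Sigma^{1/2}u\rangle|\le\|u\|_\Sigma.\tag{9}$$

**Proposition 1 (Accuracy of the scales).** *If $n\ge4d$, then with probability at least $1-(p+1)e^{-n/8}$ both of the following hold:*
$$\hat\Sigma_{AA}\succeq\Lambda^{-1}\Sigma_{AA}\quad\text{for all }A\subseteq\mathcal V\text{ with }|A|\le2d,\tag{10}$$
$$1/2\le\hat\Theta_{jj}\le\Lambda\quad\text{for all }j\in\mathcal V.\tag{11}$$

For the second proposition, fix $i$ and write $B=B_i$. Let $\beta\in\mathbb R^B$ have entries $\beta_j=\Theta_{ij}$. Then $X_i+\beta^\top X$ is standard normal and independent of $(X_j)_{j\ne i}$.

Let $\mathcal T$ be the family of nonempty sets $T\subseteq\mathcal V\setminus(B\cup\{i\})$ with $|T|\le d$. We measure how visible a set $T\in\mathcal T$ of false neighbors is by
$$\rho(T)=\min\big\{\|u\|_\Sigma:\ u\in\mathbb R^{B\cup T},\ |u_j|\ge1\text{ for all }j\in T\big\}.\tag{12}$$
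The minimum is attained, and $\rho(T)\ge1$ by (9). Finally, for $A\supseteq B$, set
$$\eta=\frac{\kappa}{6\Lambda},\qquad Q^A=\{z\in\mathbb R^A:\|z\|_\infty\le\eta\},\qquad Z^A=\hat\beta^A-\beta.$$

**Proposition 2 (Regression errors are close to a cube).** *Let $n\ge\max\{4d,1440\Lambda^3\ell\}$ and fix $i$. The probability that (10) holds while one of the following fails is at most $\delta/(2p)$:*
$$Z^B\in Q^B,\tag{13}$$
$$\min_{z\in Q^{B\cup T}}\|Z^{B\cup T}-z\|_{\hat\Sigma}<\frac{\eta\,\rho(T)}{2\sqrt\Lambda}\quad\text{for all }T\in\mathcal T.\tag{14}$$

*Proof of Theorem 1.* Let $C=1440e^{18}$ and $x=h/\ell$. Condition (6) gives $e^{24h/n}\le(1+x)^{24/C}\le\sqrt{1+x}$. Hence, by (6) and (7),
$$n\ge C\ell\,\frac{x}{\log(1+x)}\ge C\ell\,e^{24h/n}=1440\Lambda^3\ell.$$
In particular $n\ge16\log(2p/\delta)$, so $(p+1)e^{-n/8}\le\delta/2$. By the two propositions and a union bound, with probability at least $1-\delta$ the statements (10), (11), (13) and (14) hold for all $i$. We work on this event, and fix a vertex $i$ with $|\beta_j|\ge\kappa$ for all $j\in B$.

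**Phase 1.** By (4) and (11),
$$\eta\le t_{ij}\le\kappa/3\qquad\text{for all }j\neq i.$$
By (13), $s_j^B$ is then the sign of $\beta_j$ for every $j\in B$. Let $A\supseteq B$ and $z\in Q^A$. For $j\in B$ we have $s_j^B(\beta_j+z_j)\ge\kappa-\eta\ge2t_{ij}$. For $j\in A\setminus B$ we have $|\beta_j+z_j|\le\eta\le t_{ij}$. Therefore
$$\beta+Q^A\subseteq K(B,A).\tag{15}$$

**Phase 2.** Let $S\ne B$ be a candidate and let $A=B\cup S$. For $b\in\mathbb R^A$,
$$L_i(b)=L_i(\hat\beta^A)+\|b-\hat\beta^A\|_{\hat\Sigma}^2.$$
Write $D_B$ and $D_S$ for the distances from $\hat\beta^A$ to $K(B,A)$ and $K(S,A)$ in the norm $\|\cdot\|_{\hat\Sigma}$ on $\mathbb R^A$. Then $B$ defeats $S$ exactly when $D_B<D_S$.

*Case 1: $S\subsetneq B$.* Here $A=B$. By (13) and (15), $\hat\beta^B\in K(B,B)$, so $D_B=0$. Any $j\in B\setminus S$ has $|\hat\beta^B_j|\ge2t_{ij}>t_{ij}$. Thus $\hat\beta^B$ lies outside the closed set $K(S,B)$, and $D_S>0$.

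*Case 2: $T=S\setminus B$ is nonempty.* Here $T\in\mathcal T$ and $A=B\cup T$. Any $b\in K(B,A)$ and $b'\in K(S,A)$ satisfy $|b'_j-b_j|\ge t_{ij}\ge\eta$ for all $j\in T$. So $(b'-b)/\eta$ is feasible in (12), and (10) gives $\|b'-b\|_{\hat\Sigma}\ge\eta\rho(T)/\sqrt\Lambda$. By the triangle inequality,
$$D_B+D_S\ge\frac{\eta\,\rho(T)}{\sqrt\Lambda}.$$
By (14) and (15), $D_B$ is less than half of the right-hand side. Hence $D_B<D_S$.

**Phase 3.** We have shown that $B$ defeats every other candidate, and so is defeated by none. Once the pass reaches $B$, the set $\hat B_i$ equals $B$ and never changes again. ∎

### 4.2 Proof of Proposition 1

We need a bound on the least eigenvalue of a Wishart matrix that stays useful far into the tail. It is proved in Appendix A.

**Lemma 1.** *Let $G$ be an $n\times k$ matrix of independent standard normals, with $n\ge\max\{2k,4\}$. For every $\Lambda>0$,*
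$$\mathbb P\big(\lambda_{\min}(G^\top G)\le n/\Lambda\big)\le(4e^4/\Lambda)^{n/4}.$$

*Proof of Proposition 1.* It is enough to check (10) on the sets of size $k=\min\{2d,p\}$, of which there are at most $e^{2h}$. For each of them, $n\Sigma_{AA}^{-1/2}\hat\Sigma_{AA}\Sigma_{AA}^{-1/2}$ has the law of $G^\top G$. By Lemma 1 and (3), the probability that (10) fails is at most
$$e^{2h}\big(4e^{-2}e^{-8h/n}\big)^{n/4}=(4e^{-2})^{n/4}\le e^{-n/8}.$$

Suppose (10) holds. If $b_j=0$ and $b$ has at most $d$ nonzero entries, then $e_j+b$ has at most $2d$. By (10) and (9),
$$L_j(b)\ge\Lambda^{-1}\|e_j+b\|_\Sigma^2\ge\Lambda^{-1}.$$
This gives $\hat\Theta_{jj}\le\Lambda$.

In the other direction, $1/\hat\Theta_{jj}$ is at most the loss of the true coefficient vector of vertex $j$, which has law $\chi_n^2/n$. The Chernoff bound gives $\mathbb P(\chi^2_n>2n)\le(2/e)^{n/2}\le e^{-n/8}$. A union bound over $j$ completes the proof. ∎

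### 4.3 Proof of Proposition 2

The key ingredient is the following packing inequality, proved in Appendix A.

**Lemma 2 (Few false neighborhoods are close to the truth).** *For every positive definite $\Theta$ with unit diagonal, the quantities (12) satisfy*
$$\sum_{T\in\mathcal T}(2p)^{-4\rho(T)^2}\le1.$$

We also use Gaussian isoperimetry [11, Section 1.1] in the following form. If $g$ is a standard normal vector and $F$ is a closed set with $\mathbb P(g\in F)\ge1/2$, then the Euclidean distance from $g$ to $F$ satisfies
$$\mathbb P\big(\operatorname{dist}(g,F)\ge s\big)\le\tfrac12e^{-s^2/2}\qquad(s>0).\tag{16}$$
In particular, a standard normal variable exceeds $s$ in absolute value with probability at most $e^{-s^2/2}$.

*Proof of Proposition 2.* Put
$$\gamma=\frac{n\eta^2}{8\Lambda}=\frac{n\kappa^2}{288\Lambda^3}\ge5\log\frac{2p}\delta.$$
Condition on the observations of all variables other than $X_i$. They determine $\hat\Sigma_{AA}$ for every $A$ not containing $i$. We may assume that the inequality in (10) holds for all such $A$ with $|A|\le 2d$, since otherwise the event in question cannot occur. All probabilities below are conditional.

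Let $A=B$ or $A=B\cup T$ with $T\in\mathcal T$. Write $\mathbf X_A$ for the $n\times|A|$ data matrix. The observations of $X_i$ form the vector $-\mathbf X_A\beta_A+\xi$, where $\xi\sim\mathcal N(0,I_n)$. Hence
$$Z^A=-(\mathbf X_A^\top\mathbf X_A)^{-1}\mathbf X_A^\top\xi\sim\mathcal N\big(0,(n\hat\Sigma_{AA})^{-1}\big).$$
By (9), $(\Sigma_{AA}^{-1})_{jj}=\max_{0\neq u\in\mathbb R^A}u_j^2/\|u\|_\Sigma^2\le1$. Each coordinate of $Z^A$ therefore has variance at most $\Lambda/n$, and
$$\mathbb P(Z^A\notin Q^A)\le p\,e^{-4\gamma}\le\frac{\delta}{4p}.\tag{17}$$
Taking $A=B$ bounds the probability that (13) fails.

Now take $A=B\cup T$. The vector $g=(n\hat\Sigma_{AA})^{1/2}Z^A$ is standard normal. By (17), it lies in $F=(n\hat\Sigma_{AA})^{1/2}Q^A$ with probability at least $1/2$. The left-hand side of (14) equals $\operatorname{dist}(g,F)/\sqrt n$. So (16) shows that (14) fails for this $T$ with probability at most $\frac12e^{-\gamma\rho(T)^2}$.

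Let $a=4\log(2p)$, so that $a\le\gamma$. Using $\rho(T)\ge1$ and then Lemma 2,
$$\frac12\sum_{T\in\mathcal T}e^{-\gamma\rho(T)^2}\le\frac12e^{-(\gamma-a)}\sum_{T\in\mathcal T}e^{-a\rho(T)^2}\le\frac12(2p)^4\Big(\frac\delta{2p}\Big)^5\le\frac\delta{4p}.$$
Adding the two failure probabilities and removing the conditioning proves the proposition. ∎

Statements (13) and (14) involve the deterministic number $\eta$ rather than the estimated thresholds. This is why all phases can use the same samples.

### 4.4 Proof of Theorem 2

The lower bounds are collected in the next proposition.

**Proposition 3 (Lower bounds).** *For $\kappa\le1/2$ and $p\ge2d+3$,*
$$\min\{n^*,n_1^*\}\ge\frac{\log(p-1)}{16\kappa^2},\qquad n^*\ge\frac{h}{8\log(1+4d\kappa)},\qquad n_1^*\ge\frac{h}{8\log(2+4d\kappa^2)},\qquad n^*\ge\frac d4.$$

Up to constants, the first two bounds are those of [2], and the third is the analogue of a bound for sparse regression in [12]. We include their short proofs to obtain this non-asymptotic form.

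*Proof of Theorem 2.* Proposition 3 gives $n^*\gtrsim N$. Take $\delta=1/4$, so that $\ell=\kappa^{-2}\log(8p)$. By Theorem 1 and (7), both $n^*$ and $n_1^*$ are at most a constant times
$$d+\frac h{\log(1+h/\ell)}\lesssim h+\ell.\tag{18}$$

(a) If $d\kappa^2\le1/\epsilon$, then $h\le\ell/\epsilon$, and (18) is $O(N)$. Suppose instead that $d\ge\kappa^{-2-\epsilon}$, so that $d\kappa^2\ge d^{\epsilon/(2+\epsilon)}$. Since $\log(8p)\le\log(ep/d)\log(8d)$,
$$\frac h\ell\ge\frac{d^{\epsilon/(2+\epsilon)}}{\log(8d)}.$$
Thus $\log(1+h/\ell)\gtrsim\log(2+d)\ge\log(2+d\kappa)$, and the left-hand side of (18) is again $O(N)$.

(b) If $d\ge\kappa^{-3}$, apply (a) with $\epsilon=1$. Otherwise $\log(2+d\kappa)\le3\log(1/\kappa)$, so $h+\ell\lesssim N\log(1/\kappa)$.

(c) Here $h\asymp d\log p$ and $h/\ell\asymp d\kappa^2$. Since $1+d\kappa^2\le p$, the left-hand side of (18) has the claimed order. The matching lower bound is the first bound of Proposition 3 when $d\kappa^2\le1$, and the third when $d\kappa^2\ge1$. ∎

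The last bound of Proposition 3 uses a negatively spiked covariance, a family used for computational lower bounds in [14]. The next lemma, proved in Appendix A, is an instance of the second moment method for spiked models [13].

**Lemma 3.** *Let $w$ be uniform on the unit sphere of $\mathbb R^{\{1,\dots,d+1\}}$, let $0<\tau<1$, and let $n\le d/2-1$. The total variation distance between $\mathcal N(0,I)^{\otimes n}$ and the mixture $\mathbb E_w\,\mathcal N(0,I-\tau ww^\top)^{\otimes n}$ is less than $1/3$.*

*Proof of Proposition 3.* Let $k\in\{1,d\}$ and $a,b>0$. For $S\subseteq\{2,\dots,p\}$ with $|S|=k$, consider
$$\Theta^S=I+ww^\top,\qquad w=ae_1+b\mathbf 1_S.$$
Its graph is the clique on $\{1\}\cup S$. With $y=a^2+kb^2$, the Kullback–Leibler divergence of this model from $\mathcal N(0,I)$ is
$$D=\frac12\Big(\log(1+y)-\frac y{1+y}\Big)\le\min\Big\{\frac{y^2}4,\ \frac12\log(1+y)\Big\}.$$
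There are $M=\binom{p-1}k\ge4$ choices of $S$. If $S$ is uniform, its mutual information with the samples is at most $nD$. By Fano's inequality, identifying $S$ with probability $3/4$ requires
$$nD\ge\tfrac34\log M-\log2\ge\tfrac14\log M.$$
For $k=d$ we have $\log M\ge d\log\frac{p-1}d\ge h/4$, because $(p-1)/d\ge2$. The first three bounds now follow from three choices of parameters.

- Take $k=1$ and $a^2=b^2=\kappa/(1-\kappa)$. The edge has strength $\kappa$, and $D\le4\kappa^2$.
- Take $k=d$ and the same $a,b$. All edges have strength $\kappa$, and $y\le4d\kappa$.
- Take $k=d$, $a=1$ and $b=2\kappa$. The edges at vertex $1$ have strength $2\kappa/\sqrt{2(1+4\kappa^2)}\ge\kappa$, and $y=1+4d\kappa^2$.

For the last bound, consider the models of Lemma 3. Their precision matrices are $I+\frac\tau{1-\tau}ww^\top$. Almost surely the graph is a clique on $d+1$ vertices, and all its strengths tend to $1$ as $\tau\to1$. Fix $\tau$ so that all strengths are at least $\kappa$ with probability at least $0.9$.

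An estimator as in the definition of $n^*$ returns the empty graph with probability at least $0.75$ under $\mathcal N(0,I)$. It does so with probability at most $0.25+0.1$ under the mixture. The difference exceeds $1/3$, so Lemma 3 forces $n^*>d/2-1$. Together with $n^*\ge1$, this gives $n^*\ge d/4$. ∎

## 5 Conclusions

The costs of degree and of edge strength in GGM reconstruction at most add, with no assumption on the conditioning of the model. This answers the question of [3] by showing that the upper bound $d\log p/\kappa^2$ is loose. In particular, the rate $\log p/\kappa^2$ known for attractive models holds for all models with $d\le\kappa^{-2}$.

Two problems remain. First, when $d\kappa^2$ tends to infinity more slowly than every power of $1/\kappa$, our bounds on $n^*$ can differ by an unbounded factor, which is at most $O(\log(1/\kappa))$. Theorem 2(c) shows that for $p\ge d^{1+\epsilon}$ a better algorithm would have to use the strength of edges away from a vertex in order to find that vertex's neighborhood. Second, TWICE enumerates neighborhoods, and we do not know whether its sample complexity can be reached in time $p^{o(d)}$.

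## A Proof of technical lemmas

*Proof of Lemma 1.* We test the inverse against a random vector, a device used in [15]. Let $W=G^\top G$, and let $g\sim\mathcal N(0,I_k)$ be independent of $G$.

For a fixed unit vector $v$, the variable $1/(v^\top W^{-1}v)$ has law $\chi^2_{n-k+1}$. Indeed, by rotation invariance we may take $v=e_1$, and it is then the squared distance from the first column of $G$ to the span of the others. So $g^\top W^{-1}g$ has the law of $U/U'$, with $U\sim\chi_k^2$ and $U'\sim\chi^2_{n-k+1}$ independent. By Markov's inequality and $k\le n/2$,
$$\mathbb P(g^\top W^{-1}g\ge\Lambda)\le\mathbb E\,e^{(U-\Lambda U')/4}=2^{k/2}(1+\Lambda/2)^{-(n-k+1)/2}\le(4/\Lambda)^{n/4}.$$

If $v_0$ is a unit eigenvector for $\lambda_{\min}(W)$, then $g^\top W^{-1}g\ge\langle g,v_0\rangle^2/\lambda_{\min}(W)$. Given $W$, the variable $\langle g,v_0\rangle$ is standard normal. Hence
$$\mathbb P(g^\top W^{-1}g\ge\Lambda)\ge\mathbb P\big(\lambda_{\min}(W)\le n/\Lambda\big)\,\mathbb P(\chi_1^2\ge n).$$
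For $n\ge4$, the standard lower bound on the normal tail gives
$$\mathbb P(\chi^2_1\ge n)\ge\sqrt{\frac2\pi}\,\frac{\sqrt n}{1+n}\,e^{-n/2}\ge e^{-n}.$$
Combining the three displays proves the lemma. ∎

*Proof of Lemma 2.* Let $a=4\log(2p)$ and $\mu=\mathcal N(0,\Theta/(2a))$. The density of $\mu$ is proportional to $e^{-a\|x\|_\Sigma^2}$, and each coordinate has variance $1/(2a)$. The open cube $R=(-\frac12,\frac12)^p$ therefore satisfies
$$\mu(R)\ge1-pe^{-a/4}=\tfrac12.$$
For any $u\in\mathbb R^p$, the symmetry of $R$ and $\mu$ under $x\mapsto-x$ gives
$$\mu(u+R)=e^{-a\|u\|_\Sigma^2}\int_R\cosh\big(2a\,u^\top\Sigma x\big)\,d\mu(x)\ge e^{-a\|u\|_\Sigma^2}\mu(R).$$

For $T\in\mathcal T$, let $u^{(T)}$ attain the minimum in (12), and put $u^{(\emptyset)}=0$. Take distinct $T,T'\in\mathcal T\cup\{\emptyset\}$ and a vertex $j$ in exactly one of them, say $T$. Then $|u^{(T)}_j|\ge1$, while $u_j^{(T')}=0$ because $j\notin B\cup T'$. The cubes $u^{(T)}+R$ are thus pairwise disjoint, and
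$$1\ge\sum_{T\in\mathcal T\cup\{\emptyset\}}\mu\big(u^{(T)}+R\big)\ge\frac12\Big(1+\sum_{T\in\mathcal T}e^{-a\rho(T)^2}\Big).$$
Rearranging gives the claim. ∎

*Proof of Lemma 3.* Let $f_w$ be the density of $\mathcal N(0,I-\tau ww^\top)$ with respect to $\mathcal N(0,I)$. A Gaussian integral gives
$$\mathbb E_{\mathcal N(0,I)}[f_wf_{w'}]=\det\big(I-\tau^2ww^\top w'w'^\top\big)^{-1/2}=\big(1-\tau^2\langle w,w'\rangle^2\big)^{-1/2}.$$
For independent uniform $w,w'$, the inner product has density proportional to $(1-u^2)^{d/2-1}$ on $(-1,1)$. Put $r(x)=\Gamma(x+\frac12)/\Gamma(x)$, so that $\int_{-1}^1(1-u^2)^{x-1}du=\sqrt\pi/r(x)$. The $\chi^2$-divergence of the mixture from $\mathcal N(0,I)^{\otimes n}$ then satisfies
$$1+\chi^2\le\mathbb E\big(1-\langle w,w'\rangle^2\big)^{-n/2}=\frac{r(d/2)}{r((d-n)/2)}.$$
Log-convexity of $\Gamma$ gives $\sqrt{x-1/2}\le r(x)\le\sqrt x$ for $x>1/2$. Hence $1+\chi^2\le\sqrt{d/(d-n-1)}\le\sqrt2$. The total variation distance is at most $\frac12\sqrt{\chi^2}\le\frac12(\sqrt2-1)^{1/2}<\frac13$. ∎
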